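# Learning DNF with Relative Error in Polynomial Time from Membership Queries and One Example per Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hypothesis has *relative error* $\epsilon$ for a boolean function $f$ if it is wrong on at most $\epsilon|f^{-1}(1)|$ assignments. We show that DNF formulas are learnable with relative error in polynomial time from membership queries and any list of assignments that contains a satisfying assignment of each term. The output is a circuit and an almost uniform generator of satisfying assignments. Neither uses the oracle.

Given membership queries and uniformly random positive examples, the same holds for nondeterministic automata of polynomial ambiguity on words of length $n$, with only $\lceil\log_2 n\rceil+1$ rounds of queries. In this model deterministic automata and decision trees are also agnostically learnable in polynomial time.

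Finally, DNF is PAC-learnable with membership queries in polynomial time, by a randomized hypothesis, under every hidden Markov distribution whose description is given to the learner.

## 1 Introduction

A central question in learning theory is how much of a DNF formula can be recovered in polynomial time with membership queries. Under cryptographic assumptions, the queries do not help when the distribution is arbitrary [AK95]. Jackson [J97] used the Fourier transform and boosting to learn DNF under the uniform distribution. This approach extends to product distributions [J97, F12] and to certain tree-shaped Bayesian networks [HK25]. Bshouty [Bs95] used the monotone theory to weakly learn a DNF under any distribution for which some clause of a CNF representation is $1/poly$-heavy. His algorithm for approximate CDNF runs in parallel.

Learning under the uniform distribution gives no information about a formula with few satisfying assignments. If every term has $\log^2 n$ literals, the constant $0$ is already a good hypothesis. De, Diakonikolas and Servedio [DDS15] therefore measured the error relative to the number of satisfying assignments. From uniform positive examples, and without queries, they learn a generator for an $s$-term DNF in time $n^{O(\log(s/\epsilon))}$. Chen, Pires, Pitassi and Servedio [CPPS26] showed that DNF is efficiently *testable* with relative error. We know of no earlier polynomial time *learning* algorithm for DNF with relative error, even with membership queries.

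In this paper we give such an algorithm, and it does not need random examples. It is enough to have one satisfying assignment of each term, chosen by an adversary (Theorem 9). So the examples may come from any distribution under which every term is $1/poly$-heavy.

When the positive examples are uniform, or dominate the uniform ones up to a polynomial factor, the method goes well beyond DNF (Theorem 6 and Corollary 7). It learns nondeterministic automata in time polynomial in their size and ambiguity, and it learns unions of halfspaces. For an arbitrary target it does almost as well as the best small deterministic automaton or decision tree.

We then return to the PAC-model and learn DNF under any given hidden Markov model or latent tree model (Theorem 10). The transition probabilities need not be bounded away from $0$ or $1$. Automata were known to be learnable when they are deterministic or unambiguous [A87, BBBKV00], and decision trees were known to be agnostically learnable under the uniform distribution [GKK08].

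The algorithm has three parts.

1. A weighted random walk turns one point of a large term into a sampler that reaches every point of the term with nearly the right probability.
2. From such a sampler we build an explicit function that has almost the same correlation as $f$ with every function of small rank. The error is on the scale of $|f^{-1}(1)|$ and not of $2^n$.
3. We round this function to a boolean hypothesis.

Each part uses known ideas. Random walks on satisfying assignments were used in [ANPS25] to find a term in quasi-polynomial time. Our analysis of the walk uses paths as in [JS89] and self-correction as in [BLR93].

The second part is a sampled version of the hierarchical singular value decomposition [Gr10, O11]. Its closest relative is the improper agnostic learner for matrix product states in [BBK+25], which builds on [CPF+10] and uses copies of a quantum state. We use classical queries and the inner product estimator of [T19], and we need no knowledge of the density of the examples. Preserving a correlation block by block, so that the losses add, is also the principle of Gheorghiu's agnostic DNF algorithm for the uniform distribution [Gh26].

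The third part adapts the iteration of [TTV09, F12] and the calibration argument of [GHK+23] to the counting measure.

Section 2 defines the model, and section 3 collects facts about functions of small rank. Sections 4 and 5 give the second and third parts. Section 6 gives the walk and the theorem on DNF. Section 7 treats hidden Markov distributions, and section 8 states the limits of the results.

## 2 The Model

The target is $f:\{0,1\}^n\to\{0,1\}$ with $n\ge2$. We write $L=f^{-1}(1)$ and $N=|L|\ge1$. The learner does not know $N$. A *membership query* returns $f(w)$ for an assignment $w$ chosen by the learner. A *round* is a set of queries asked together.

The hypothesis is a circuit that recognizes a set $H$. Its *relative error* is $|H\triangle L|/N$. Throughout, $0<\epsilon\le1/2$. If the relative error is at most $\epsilon$, then the uniform distributions on $H$ and $L$ are within variation distance $\epsilon$.

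**Definition 1.** A distribution $P$ on $\{0,1\}^n$ *$(C,\zeta)$-covers* $L$ if $P(w)\ge 1/(CN)$ for all but at most $\zeta N$ points $w\in L$.

Uniform positive examples $(1,0)$-cover $L$. In general the learner knows $C\ge1$ and can sample from $P$, but cannot evaluate $P$. We do not require $P$ to be supported on $L$.

Inner products are not normalized:
$$\langle g,h\rangle=\sum_w g(w)h(w),\qquad \|g\|^2=\langle g,g\rangle .$$
Thus $\|f\|^2=N$. The algorithms use exact rational arithmetic and coins of rational bias. Such coins can be simulated by fair coins in expected polynomial time.

## 3 Functions of Small Rank

### 3.1 Rank

Fix a rooted binary tree $\mathcal T$ with leaves $1,\dots,n$, known to the learner. Let $I_v$ be the set of leaves below a node $v$. The tree is *ordered* if every $I_v$ is an interval. There is an ordered tree of height $\lceil\log_2 n\rceil$.

For $W:\{0,1\}^n\to\mathbb R$, let $W_v$ be the matrix $(W(x,y))_{x,y}$, where $x$ is an assignment to $I_v$ and $y$ is an assignment to the other variables.

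**Definition 2.** The *rank* of $W$ is $\max_v \operatorname{rank}(W_v)$. An *$(r,k)$-witness* for $f$ is a function $W$ of rank at most $r$ such that $W\ge1$ on $L$, $W\le0$ outside $L$, and $\|W\|^2\le k^2N$.

An *automaton* reads the variables in order, and its transitions may depend on the position. Its *ambiguity* is the largest number of accepting runs on a word of length $n$.

**Lemma 1.** We have

1. On every tree, an $s$-term DNF has an $(s,s)$-witness, and a decision tree with $s$ leaves has rank at most $s$.
2. On an ordered tree, the number of accepting runs of an $s$-state automaton has rank at most $s^2$. If the ambiguity is at most $k$, it is an $(s^2,k)$-witness for the accepted set.
3. If $W$ has rank at most $r$, then $|\langle X,W\rangle|\le\sqrt r\,\|X_v\|_{op}\|W\|$ for every function $X$ and node $v$.

**Proof.** A term has rank at most one. For (1), take the sum of the terms, or the sum of the accepting paths. For (2), split the runs according to the states at the two ends of the interval $I_v$. Each pair of states contributes a matrix of rank at most one.

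For (3), $|\langle X,W\rangle|$ is at most $\|X_v\|_{op}$ times the sum of the singular values of $W_v$. This sum is at most $\sqrt r\|W\|$. □

### 3.2 Networks

**Definition 3.** A *network* assigns to each node $v$ other than the root a space $E_v$ of functions on $\{0,1\}^{I_v}$, with an orthonormal basis.

- At a leaf, the basis consists of the indicators of the two values.
- At an inner node with children $v',v''$, the products of the children's basis functions form an orthonormal basis $\psi_1,\dots,\psi_m$ of $F_v=E_{v'}\otimes E_{v''}$. If $v$ is not the root, the basis of $E_v\subseteq F_v$ is given by the orthonormal columns of a rational matrix $U_v$.
- At the root, a rational vector gives one function $g\in F_{root}$.

We identify the network with $g$. Its *width* is $\max_v\dim E_v$.

**Lemma 2.** The rank of a network $g$ is at most its width. In polynomial time one can evaluate $g$, compute $\|g\|^2$ and, if $g\ne0$, sample $w$ with probability $g(w)^2/\|g\|^2$. The same tasks can be done for each basis function of each $F_v$.

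**Proof.** The columns of $g_v$ lie in $E_v$, which bounds the rank. Values are computed from the leaves up.

Given a partial assignment, let $\Gamma_v$ be the Gram matrix of the basis of $E_v$, where the sums run only over assignments consistent with it. Then
$$\Gamma_v=U_v^T(\Gamma_{v'}\otimes\Gamma_{v''})U_v .$$
At the root this gives the sum of $g^2$ over any subcube. So we can sample one variable at a time. All these numbers have degree at most two in the entries of each $U_v$, and hence have polynomial length. □

We also use Jacobi's method in the following form. Let $A$ be a rational symmetric $m\times m$ matrix with Frobenius norm at most $1$. In time polynomial in its length and $1/\tau$, one can find a rational orthogonal $U$ such that the off-diagonal part of $U^TAU$ has Frobenius norm at most $\tau$.

To do so, repeatedly rotate so that the largest off-diagonal entry shrinks by a factor of at least two. The cosine and sine can be taken to be $(1-t^2)/(1+t^2)$ and $2t/(1+t^2)$, where $t$ has $O(\log(m/\tau))$ bits. Each rotation lowers the off-diagonal sum of squares by at least $\tau^2/m^2$. In particular the length of $U$ is $poly(m,1/\tau)$, whatever the length of $A$.

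## 4 Learning a Network with the Same Correlations

In this section we are given an oracle for a rational function $G$ on $\{0,1\}^n$ and a sampler for a distribution $P$. We build a network from the leaves up. At each node we discard the directions in which $G$ is small.

Let $\psi_1,\dots,\psi_m$ be the basis of $F_v$. For an assignment $y$ to the variables outside $I_v$, put
$$z(y)=\big(\langle\psi_a,G(\cdot,y)\rangle\big)_{a\le m},\qquad c(y)=\|G(\cdot,y)\|^2 .$$
Then $\|z(y)\|^2\le c(y)$. If $x$ is drawn with probability $\psi_a(x)^2$, then $G(x,y)/\psi_a(x)$ has mean $z_a(y)$ and second moment at most $c(y)$. Averaging $\lceil m/\alpha^2\rceil$ such values for each $a$ gives a vector $\hat z(y)$ with
$$\mathbb E\|\hat z(y)-z(y)\|^2\le\alpha^2c(y).\tag{1}$$

The values $c(y)$ and the probabilities of the $y$'s are unknown, and they may vary exponentially. The algorithm in Figure 1 avoids them by using only the *direction* of $\hat z(y)$.

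> **Sweep**$(G,P,\eta)$
>
> 1) $\alpha\leftarrow\eta/(4n)$.
>
> 2) For each inner node $v$ other than the root, children first, do the following.
>
> 2.1) Draw $y$ from the marginal of $P$ and let $u=\hat z(y)/\|\hat z(y)\|$, with $u=0$ if $\hat z(y)=0$. Average $uu^T$ over independent repetitions to get a matrix $\hat\rho$ within $\alpha^2/2$ of $\rho=\mathbb E[uu^T]$ in Frobenius norm.
>
> 2.2) Apply Jacobi's method to $\hat\rho$ with $\tau=\alpha^2/2$. Let $\Lambda$ be the diagonal part of $U^T\hat\rho U$.
>
> 2.3) Let $U_v$ consist of the columns $a$ of $U$ with $\Lambda_{aa}\ge\alpha^2$.
>
> 3) At the root, $y$ is empty. Find $\hat z$ with $\|\hat z-z\|\le\alpha\|G\|/2$, using medians of averages.
>
> 4) Return $g=\sum_a\hat z_a\psi_a$.

Figure 1: *Learning a network.*

**Theorem 3.** Let $0<\eta<1$ and $\alpha=\eta/(4n)$. Suppose that for some number $M$, not necessarily known,
$$G^2\le MP+e\quad\text{pointwise, where } e\ge0\text{ and }\sum_we(w)\le\alpha^2M.$$
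Then **Sweep** returns a network $g$ of width at most $\alpha^{-2}$, and with probability at least $1-\delta$ the following hold.

1. $|\langle G-g,W\rangle|\le\eta\sqrt{rM}\,\|W\|$ for every $r\ge1$ and every $W$ of rank at most $r$.
2. $|\langle G-g,g\rangle|\le\eta\sqrt M\,\|g\|$.

The time is polynomial in $n$, $1/\eta$, $\log(1/\delta)$ and the length of the values of $G$. The number of rounds of queries to $G$ is the height of $\mathcal T$.

**Proof.** The matrix $\hat\rho$ is rational and positive semidefinite, and its trace is at most $1$. So step 2.3 keeps at most $\alpha^{-2}$ columns, and $m\le\alpha^{-4}$ at every node. The entries of $uu^T$ lie in $[-1,1]$. Hence polynomially many samples make all the estimates in steps 2.1 and 3 correct with probability $1-\delta$. Assume that they are. Nodes of equal height can share one round of queries.

Fix a node $v$ in step 2, and let $Q_v$ be the orthogonal projection onto the discarded part of $F_v$. We first show that
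$$\|Q_vG_v\|_{op}\le4\alpha\sqrt M.\tag{2}$$

Let $\xi$ be a unit vector in the span of the discarded columns. Since $\|\rho-U\Lambda U^T\|_{op}\le\alpha^2$, we have $\xi^T\rho\,\xi\le2\alpha^2$.

For a given $y$ write $z=\langle u,z\rangle u+z'$. Since $\hat z$ is a multiple of $u$, we have $\|z'\|\le\|z-\hat z\|$. By (1),
$$\langle\xi,z(y)\rangle^2\le2c(y)\,\mathbb E\big[\langle\xi,u\rangle^2\mid y\big]+2\alpha^2c(y).$$
Now $c(y)\le MP(y)+e(y)$, where $P(y)$ and $e(y)$ denote sums over $x$. In particular $\sum_yc(y)=\|G\|^2\le2M$. Therefore
$$\sum_y\langle\xi,z(y)\rangle^2\le2M\,\xi^T\rho\,\xi+2\alpha^2M+4\alpha^2M\le10\alpha^2M,$$
which proves (2).

Call the leaves and the nodes already handled in step 2 *finished*. After $j$ nodes have been handled, let $\Pi_j$ be the orthogonal projection onto the tensor product of the spaces $E_v$ over the maximal finished nodes $v$. Then $\Pi_0$ is the identity and $\Pi_{n-2}$ is the projection onto $F_{root}$.

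If $v$ is the $j$-th node, then $\Pi_{j-1}-\Pi_j=Q_v\otimes Q'$, where $Q'$ is an orthogonal projection on functions of the variables outside $I_v$. The matrix of $(\Pi_{j-1}-\Pi_j)G$ at $v$ is thus $Q_vG_vQ'$. By (2) and Lemma 1,
$$|\langle(\Pi_{j-1}-\Pi_j)G,W\rangle|\le4\alpha\sqrt{rM}\,\|W\|.$$
By step 3, $\|\Pi_{n-2}G-g\|\le\alpha\sqrt M$. Adding these bounds gives property 1.

Since $g\in F_{root}$, we have $\langle G-g,g\rangle=\langle\Pi_{n-2}G-g,g\rangle$. This gives property 2. □

Note that property 2 implies $\|g\|\le\|G\|+\eta\sqrt M$.

## 5 The Algorithm and its Parallel Queries

The network obtained from $f$ need not be close to $f$. We now replace it by a function with values in $[0,1]$ that has almost the same correlations.

Given $0<\gamma<1$, put
$$\beta=\frac\gamma{20},\qquad B=\frac2{\beta^2},\qquad J=\Big\lfloor\frac{16}{\beta^6}\Big\rfloor+1,\qquad \eta_2=\frac\beta{80JB},$$
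$$r_0=\Big(\frac{4n}{\eta_2}\Big)^2,\qquad \eta_1=\frac{\beta^4}{50r_0},\qquad \zeta=\Big(\frac{\eta_1}{4n}\Big)^2 .$$
Here $1/\zeta$ is polynomial in $n/\gamma$ and **does not depend on $C$**. This will matter in section 6. By increasing $C$ we may assume that it is a perfect square. The operation $clip$ moves a number to the nearest point of $[0,1]$.

> **Round-Algorithm**$(\gamma,\theta)$
>
> 1) $g\leftarrow$ **Sweep**$(f,P,\eta_1/\sqrt C)$ and $\sigma\leftarrow\|g\|$. If $\sigma=0$, return $0$.
>
> 2) $p\leftarrow0$, and $\Phi\leftarrow$ the empty list.
>
> 3) Repeat $J$ times, with $H=\{w:p(w)\ge\theta\}$ and $V=4J\sum_{\phi\in\Phi}\phi^2$.
>
> 3.1) $\phi\leftarrow$ **Sweep**$(g-p,P',\eta_2)$, where $P'$ is proportional to $g^2+V$.
>
> 3.2) If $\|\phi\|\ge\beta\sigma$, append $\phi$ to $\Phi$ and set $p\leftarrow clip(p+\phi)$. Then return $0$ if $\sum_{\phi\in\Phi}\|\phi\|^2>B\sigma^2$, and otherwise go to the next repetition.
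>
> 3.3) Find an estimate $t$ of $\langle f-p,1_H\rangle$ with error at most $\beta\sigma^2$.
>
> 3.4) If $|t|<2\beta\sigma^2$, return $p$. Otherwise set $p\leftarrow clip\big(p+\operatorname{sign}(t)\frac{\beta^3}{16}1_H\big)$.
>
> 4) Return $0$.

Figure 2: *Rounding the network.*

**Theorem 4.** Let $f$ be any boolean function, let $1/2\le\theta<1$, and suppose $P$ $(C,\zeta)$-covers $L$. In time $poly(n,C,1/\gamma,\log(1/\delta))$, **Round-Algorithm** returns a circuit for a function $p:\{0,1\}^n\to[0,1]$. Let $H=\{w:p(w)\ge\theta\}$. With probability at least $1-\delta$ the following hold.

1. $|\langle f-p,W\rangle|\le\gamma\sqrt{rN}\,\|W\|$ for every $r\ge1$ and every $W$ of rank at most $r$.
2. $|\langle f-p,1_H\rangle|\le\gamma N$.
3. If $H\ne\emptyset$, a uniform element of $H$ can be generated without the oracle, in expected time $N/|H|$ times a polynomial.

**Proof.** We first show that the steps can be carried out.

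Let $S=\sum_{\phi\in\Phi}|\phi|$. At every point $w$ and at all times, either $p(w)\le S(w)$ or $S(w)\ge1/2$. Step 3.2 preserves this. Step 3.4 changes only points with $p(w)\ge1/2$, and at these points $S(w)\ge1/2$. Hence $p\le2S$, and by Cauchy–Schwarz
$$p^2\le V,\qquad V\ge1/4\text{ on }H.\tag{3}$$

By the test in step 3.2, the sum $R=\sum_wV(w)$ is at most $4JB\sigma^2$. Lemma 2 lets us sample from $P'$ and from $V/R$. Since $(g-p)^2\le2g^2+2V$, Theorem 3 applies in step 3.1 with $e=0$ and $M=10JB\sigma^2$. For this $M$,
$$\eta_2\sqrt M\le\beta\sigma/8.\tag{4}$$

In step 3.3, if $\Phi$ is empty then $H=\emptyset$ and we take $t=0$. Otherwise we draw $w$ from $V/R$ and average $R\,(f(w)-p(w))1_H(w)/V(w)$, using membership queries. By (3) this variable is bounded by $16JB\sigma^2$, so polynomially many samples suffice.

The function $p$ is evaluated by replaying the updates. Each call in step 3.1 multiplies the common denominator of the values of $g$ and $p$ by an integer whose length is a fixed polynomial. So all lengths remain polynomial. From now on assume that all sweeps and estimates succeed.

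In step 1, Theorem 3 applies with $M=CN$, where $e$ is the indicator of the uncovered points of $L$. For $W$ of rank at most $r$ it gives
$$|\langle f-g,W\rangle|\le\eta_1\sqrt{rN}\,\|W\|,\qquad|\langle f,g\rangle-\sigma^2|\le\eta_1\sqrt N\sigma,\qquad\sigma\le2\sqrt N.\tag{5}$$

*Suppose the algorithm returns in step 3.4.* Then $\|\phi\|<\beta\sigma$. By (4),
$$|\langle g-p,W\rangle|\le\tfrac98\beta\sigma\sqrt r\,\|W\|.$$
Together with (5) this gives property 1. Also $|\langle f-p,1_H\rangle|\le3\beta\sigma^2\le12\beta N$, which gives property 2.

*Suppose the algorithm returns $0$ elsewhere and $\sigma\le\beta\sqrt N$.* Then (5) gives $|\langle f,W\rangle|\le2\beta\sqrt{rN}\|W\|$, and $H=\emptyset$. So properties 1 and 2 hold.

*Suppose $\sigma>\beta\sqrt N$.* We show that the algorithm returns in step 3.4. Consider the potential $\|f-p\|^2$. It starts at $N$, and clipping never increases it.

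In step 3.2 the function $\phi$ has rank at most $r_0$, and $\eta_1\sqrt{r_0N}\le\beta\sigma/8$. By (4), (5) and property 2 of Theorem 3,
$$\langle f-p,\phi\rangle=\langle g-p,\phi\rangle+\langle f-g,\phi\rangle\ge\|\phi\|^2-\tfrac14\beta\sigma\|\phi\|\ge\tfrac34\|\phi\|^2 .$$
So the potential drops by at least $\|\phi\|^2/2\ge\beta^4N/2$.

In an update of step 3.4, the number $\langle f-p,1_H\rangle$ has the sign of $t$, and its absolute value is at least $\beta\sigma^2\ge\beta^3N$. By induction the potential is at most $N$. Hence $\|p\|\le2\sqrt N$ and $|H|\le4\|p\|^2\le16N$. The potential drops by at least
$$2\cdot\frac{\beta^3}{16}\cdot\beta^3N-\Big(\frac{\beta^3}{16}\Big)^2 16N=\frac{\beta^6N}{16}.$$

Therefore there are fewer than $J$ updates, and $\sum_{\phi\in\Phi}\|\phi\|^2\le2N<B\sigma^2$ throughout. So the algorithm returns in step 3.4.

For property 3, draw $w$ from $V/R$ and accept it with probability $1_H(w)/(4V(w))$. By (3) this is at most $1$. The accepted point is uniform in $H$, and the expected number of trials is $4R/|H|\le64JB\cdot N/|H|$. □

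The sweeps in step 3.1 do not query $f$. With uniform examples we can also remove the queries from step 3.3.

**Theorem 5.** If $P$ is uniform on $L$ and $\mathcal T$ has height $h$, the conclusion of Theorem 4 can be reached with $h+1$ rounds of membership queries.

**Proof.** Step 1 takes $h$ rounds. Suppose first that $\sigma>\beta\sqrt N$. By (5), $\langle f,g\rangle$ is within a factor $1\pm\beta^3/50$ of $\sigma^2$.

On a random example, $g$ has mean $\langle f,g\rangle/N$ and second moment at most $\sigma^2/N$. This second moment is at most $4/\beta^2$ times the square of the mean. So we can estimate the mean within a factor $1\pm\beta^3/50$. Dividing $\sigma^2$ by the estimate gives a number $\hat N$ within a factor $1\pm\beta^3/10$ of $N$.

In step 3.3, estimate $P(H)$ from examples with error $\beta^3/10$, and multiply by $\hat N$. This gives $\langle f,1_H\rangle$ with error at most $\beta^3N/2\le\beta\sigma^2/2$. The term $\langle p,1_H\rangle$ is estimated to the same accuracy as in the proof of Theorem 4, without queries.

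If $\sigma\le\beta\sqrt N$, these estimates may be wrong, but the output $0$ is then correct. So we return $0$ if a division by zero occurs. Also, before returning in step 3.4, we use one more round to estimate $\langle f-p,1_H\rangle$ with error $\beta\sigma^2$ by the original method. If the absolute value of the result exceeds $4\beta\sigma^2$, we return $0$.

This test is passed when $\sigma>\beta\sqrt N$. Whenever it is passed, $|\langle f-p,1_H\rangle|\le5\beta\sigma^2\le\gamma N$. The proof of property 1 for an output of step 3.4 did not use $t$. □

We can now state the general learning theorem.

**Theorem 6.** There is a $\zeta=1/poly(n,r,k,1/\epsilon)$ with the following property. Given membership queries and examples from a distribution that $(C,\zeta)$-covers $L$, each task below can be done with probability $1-\delta$ in time $poly(n,r,k,C,1/\epsilon,\log(1/\delta))$. In tasks 2 and 3 take $k=1$.

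1. If $f$ has an $(r,k)$-witness, find $H$ with $|H\triangle L|\le\epsilon N$, and a uniform generator for $H$ that runs in expected polynomial time.
2. For arbitrary $f$, find $H$ with $|H\triangle L|\le|A\triangle L|+\epsilon N$ for every set $A$ whose indicator has rank at most $r$.
3. For arbitrary $f$, find $H$ such that $|H\setminus L|\le\epsilon N$, and $|A\setminus H|\le\epsilon N$ for every $A\subseteq L$ whose indicator has rank at most $r$.

**Proof.** We apply Theorem 4 three times.

(1) Take $\theta=1/2$ and $\gamma=\epsilon/(4kr)$, and let $W$ be the witness. Outside $L$ both $f-p$ and $W$ are nonpositive. Hence
$$\sum_{w\in L}(1-p(w))\le\langle f-p,W\rangle\le\gamma k\sqrt rN .$$
Moreover
$$|L\setminus H|\le2\sum_{L\setminus H}(1-p),\qquad|H\setminus L|\le2\sum_{H\setminus L}p\le2\sum_{L\cap H}(1-p)+2\gamma N .$$
So $|H\triangle L|\le2(k\sqrt r+1)\gamma N\le\epsilon N$. In particular $|H|\ge N/2$, and the generator is efficient.

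(2) Take $\theta=1/2$ and $\gamma=\epsilon/(6r)$. We may assume $|A|\le2N$, since otherwise the empty set is closer to $L$ than $A$ is. For every set $X$,
$$|X\triangle L|=N+\langle1-2p,1_X\rangle-2\langle f-p,1_X\rangle .$$
The choice $X=H$ minimizes the middle term. Therefore
$$|H\triangle L|-|A\triangle L|\le2\gamma N+2\gamma\sqrt{2r}\,N\le\epsilon N .$$

(3) Take $\theta=1-\epsilon/4$ and $\gamma=\epsilon^2/(4r)$. Then
$$\theta|H\setminus L|\le\sum_{H\setminus L}p\le(1-\theta)N+\gamma N\le\epsilon N/2 .$$
For $A\subseteq L$ we have $\frac\epsilon4|A\setminus H|\le\langle f-p,1_A\rangle\le\gamma\sqrt rN$. Both claims follow. □

**Corollary 7.** From uniform positive examples and $\lceil\log_2n\rceil+1$ rounds of membership queries, the following can be done in time polynomial in $n,s,k,1/\epsilon$ and $\log(1/\delta)$.

1. Learning $s$-state automata of ambiguity $k$, and $s$-term DNF, with relative error $\epsilon$.
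2. Learning an arbitrary target with relative error at most $\epsilon$ above that of the best $s$-state deterministic automaton or $s$-leaf decision tree.
3. Learning unions of $s$ halfspaces, with arbitrary real weights, with relative error $\epsilon$.

**Proof.** Use a balanced ordered tree. Parts (1) and (2) follow from Lemma 1 and Theorems 5 and 6.

For (3) we use the rounding of [GKM+11]. Let $K=\{w:\sum_j a_jw_j\ge b\}$ be one of the halfspaces. Let $c_i(t)$ be the number of accepting completions when the first $i$ variables contribute $t$ to the sum. This is nondecreasing in $t$.

Put $\lambda=\epsilon/(4sn)$, and build a deterministic automaton whose states are partial sums. After step $i$, group the reachable sums by the value of $\lfloor\log_{1+\lambda}c_i(t)\rfloor$, with a separate group for $c_i(t)=0$. Replace each sum by the smallest one in its group.

This automaton has $O(n/\lambda)$ states at each position. It only rounds down, so it accepts a set $A\subseteq K$. Each rounding divides the total number of accepting completions by at most $1+\lambda$. Hence $|K\setminus A|\le\epsilon|K|/(4s)$. Now apply Theorem 6(3) with accuracy $\epsilon/(4s)$ and sum over the halfspaces. □

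## 6 Learning DNF from One Example per Term

For DNF the learner can produce a covering distribution itself. We identify a term $T$ with its set of satisfying assignments.

**Lemma 8.** Let $f$ be an $s$-term DNF, let $a\in L$, and let $Z\ge1$ be an integer. There is a sampler that uses $poly(n,s,Z)$ time and membership queries, and whose output distribution $P_a$ has the following property. For every term $T$ with $a\in T$ and $|T|\ge N/Z$, and for every $z\in T$,
$$P_a(z)\ge\frac1{32(n+1)^3s^2Z^2N}.$$

**Proof.** The sampler chooses $d$ uniformly from $\{0,\dots,n\}$. Fix $T$ as in the statement, and condition on $2^d=|T|$.

Give each point at Hamming distance $j$ from $a$ the weight
$$\pi(w)=\binom d{\min(j,\lfloor d/2\rfloor)}^{-1}.$$
Then $\pi(a)=1$ and $\pi(w)\ge2^{-d}$ for all $w$. We claim that
$$\pi(L)\le Y:=2(n+1)sZ.\tag{6}$$
In other words, the starting point alone has a $1/poly$ share of the total weight.

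To see this, let $j\le d/2$ and consider any term, say with $d'$ free variables. Put $d''=\max(d,d')$. The number of points of this term at distance $j$ from $a$ is at most
$$\binom{d''}j\le2^{d''-d}\binom dj\le Z\binom dj .$$
Here we used $\binom{i+1}j\le2\binom ij$ for $j\le i/2$, and $2^{d''}\le N$. So the points of $L$ at each such distance have total weight at most $sZ$. The remaining points have total weight at most $N(d+1)2^{-d}\le(n+1)Z$. This proves (6).

Consider the following walk on $L$. With probability $1/2$ it stays at the current point $w$. Otherwise it flips a uniformly chosen bit to get $w'$, and if $f(w')=1$ it moves there with probability $\min(1,\pi(w')/\pi(w))$.

The transition operator $K$ is self-adjoint for the inner product $\langle h,h'\rangle_\pi=\sum_{w\in L}\pi(w)h(w)h'(w)$, and its eigenvalues lie in $[0,1]$. Start at $a$ and take $\tau=16n^2(n+1)Y^2$ steps. The walk ends at $w$ with probability $\pi(w)h(w)$, where $h=K^\tau1_a$.

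The function $1_a$ has norm one, and the constant function is an eigenvector with eigenvalue $1$. Expanding in eigenvectors gives
$$h(a)=\langle1_a,K^\tau1_a\rangle_\pi\ge\frac1{\pi(L)}\ge\frac1Y\tag{7}$$
and
$$\frac1{2n}\sum_{\{w,w'\}}\min(\pi(w),\pi(w'))\,(h(w)-h(w'))^2=\langle h,(I-K)h\rangle_\pi\le\max_{0\le\lambda\le1}\lambda^{2\tau}(1-\lambda)\le\frac1{2\tau}.\tag{8}$$
The sum in (8) is over the edges of the cube that lie in $L$.

Now choose $x$ uniformly in $T$, and go from $a$ to $x$ by flipping the differing bits in random order. This path stays in $T$. It visits a given point $w\in T$ at distance $j$ from $a$ with probability
$$\Pr[\operatorname{dist}(x,a)\ge j]\Big/\binom dj .$$
For $j\le d/2$ this is at most $\pi(w)$. For $j>d/2$ it is at most $(d+1)2^{-d}\le(n+1)\pi(w)$. So the path uses an edge $\{w,w'\}$ with probability at most $(n+1)\min(\pi(w),\pi(w'))$.

The path has at most $n$ edges. By Cauchy–Schwarz and (8),
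$$\mathbb E_{x\in T}\,(h(x)-h(a))^2\le n(n+1)\cdot\frac{2n}{2\tau}=\frac1{16Y^2}.$$
By (7) and Markov's inequality, at least $3/4$ of the points $x\in T$ satisfy $h(x)\ge1/(2Y)$. Call them *good*. The walk ends at each good point with probability at least $2^{-d}/(2Y)$.

The sampler runs two independent walks, which end at $x$ and $x'$, and outputs $x\oplus x'\oplus a$. For $z\in T$, the map $x\mapsto x\oplus z\oplus a$ permutes $T$. So at least $2^{d-1}$ pairs of good points produce $z$. The probability of $z$ is therefore at least
$$2^{d-1}\cdot\frac{2^{-2d}}{4Y^2}\ge\frac1{8Y^2N}.$$
The choice of $d$ costs a further factor of $n+1$. □

**Theorem 9.** There is an algorithm with the following property. It is given $s$, membership queries to an $s$-term DNF $f$, and a list of $m$ assignments such that every satisfiable term is satisfied by some assignment in the list. In time $poly(n,s,m,1/\epsilon,\log(1/\delta))$, and with probability at least $1-\delta$, it outputs

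- a circuit for a set $H$ with $|H\triangle f^{-1}(1)|\le\epsilon|f^{-1}(1)|$, and
- a generator that runs in expected polynomial time and is within variation distance $\epsilon$ of the uniform distribution on $f^{-1}(1)$.

Neither output uses the oracle.

**Proof.** Take $\zeta$ from Theorem 6 with $r=k=s$, and put $Z=\lceil s/\zeta\rceil$. Discard the negative assignments from the list. Let $P$ choose $a$ uniformly from the rest and then sample from $P_a$.

The terms with fewer than $N/Z$ points contain at most $\zeta N$ points in total. By Lemma 8, $P$ therefore $(C,\zeta)$-covers $L$ with
$$C=32m(n+1)^3s^2Z^2 .$$
There is no circularity, because $\zeta$ was fixed before $C$. Now apply Lemma 1(1) and Theorem 6(1). □

In particular, let $D$ be any distribution under which each term has probability at least $\lambda$. Then $\lceil\lambda^{-1}\ln(s/\delta)\rceil$ examples from $D$ form a suitable list with probability at least $1-\delta$. The error is still measured by counting assignments, and not by $D$.

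## 7 Learning under Hidden Markov Distributions

A *tree model* on $\mathcal T$ gives each node one of at most $q$ states, where $q\ge2$ and the states of the leaves are bits. The root draws its state from a fixed distribution. Every other node draws its state from a distribution that depends on the state of its parent. All probabilities are multiples of $2^{-b}$.

Let $D$ be the resulting distribution on the leaves. Product distributions, mixtures of $q$ of them, and $q$-state hidden Markov models are all tree models on an ordered tree. In this section hypotheses are randomized, and their error is averaged over their coins.

**Theorem 10.** Suppose the learner is given a tree model $D$ and membership queries. Let the target be an $s$-term DNF, or an $s$-state automaton of ambiguity $k$ if the tree is ordered. In expected time polynomial in $n,s,k,q,b,1/\epsilon$ and $\log(1/\delta)$, the following can be done with probability at least $1-\delta$.

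1. Given also examples from $D$ conditioned on $L$, find a hypothesis with error at most $\epsilon D(L)$ under $D$.
2. With no further input, find a hypothesis with error at most $\epsilon$ under $D$.

**Proof.** Give each node $v$ a uniform $b$-bit number $\omega_v$. If its parent has state $a$, then $v$ takes state $a'$ when $\omega_v$ lies in an interval $I_v(a,a')$ of the appropriate length. The root is treated as having a parent with a single state. This defines a map $\Gamma$ from $(2n-1)b$ bits to $\{0,1\}^n$ that carries the uniform distribution to $D$. We learn $f\circ\Gamma$.

Build a tree on the new variables as follows. At a node $v$, join the trees of its children, if it has any. Then attach the bits of $\omega_v$ one at a time, most significant first. We claim that if $W$ has rank at most $r$ on $\mathcal T$, then $W\circ\Gamma$ has rank at most $3q^2r$ on the new tree.

A single bit gives rank at most two. Every other node of the new tree holds the bits of the proper descendants of some node $v$, together with some leading bits of $\omega_v$. Write
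$$W(\Gamma(\omega))=\sum_{a,a'}[\text{the parent of }v\text{ has state }a]\cdot[\omega_v\in I_v(a,a')]\cdot W(x_{a'},y).$$
Here $x_{a'}$ is the assignment to $I_v$ that results when $v$ has state $a'$. It depends only on the bits of the proper descendants of $v$. The assignment $y$ to the other leaves depends only on bits of nodes outside the subtree of $v$, and so does the first factor.

So the first factor has rank at most one and the third has rank at most $r$. The second has rank at most three. Indeed, its row is zero unless the leading bits of $\omega_v$ agree with those of one endpoint of the interval or lie strictly between those of the two endpoints. Rank is submultiplicative under entrywise products, which proves the claim.

By Lemma 1 the target has a witness with values in $[0,\max(s,k)]$. Composing it with $\Gamma$ gives a witness for $f\circ\Gamma$ with polynomial parameters.

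Given $w$ with $D(w)>0$, we can sample a uniform element of $\Gamma^{-1}(w)$. First sample the states conditioned on the leaves, by dynamic programming on the tree. Then choose each $\omega_v$ uniformly in its interval. This turns an example from $D$ conditioned on $L$ into a uniform positive example of $f\circ\Gamma$.

Theorem 6(1) now gives a set $H$ with relative error $\epsilon$ for $f\circ\Gamma$. On input $w$, the hypothesis samples $\omega\in\Gamma^{-1}(w)$ and outputs $1_H(\omega)$. Its error under $D$ equals the error of $H$ under the uniform distribution, which is at most $\epsilon D(L)$. This proves (1).

For (2), estimate $D(L)$ with error $\epsilon/3$ by sampling from $D$ and querying. If the estimate is below $2\epsilon/3$, return $0$. Otherwise obtain positive examples by rejection and use (1). □

## 8 Limits of the Results

The list in Theorem 9 must meet every term. Suppose $f$ accepts exactly $0^n$ and one uniformly chosen other point, and the list contains only $0^n$. Relative error below $1/2$ requires identifying the other point. With $Q$ queries this succeeds with probability at most $(Q+1)/(2^n-1)$.

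We have not learned DNF under arbitrary distributions. By [AK95], and under cryptographic assumptions, that would be as hard as learning DNF without queries.

Three restrictions of our theorems remain open. The running time for automata depends polynomially on the ambiguity, which can be exponential in $n$. The hidden Markov model in Theorem 10 must be given to the learner. In Theorem 5 only the queries are parallel, and the computation between them is sequential.
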